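# Minimal Canonical Entailment in $\mathcal{EL}^\bot$ with Unrestricted Typicality is $\Pi^2_2$-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimal canonical ranked models characterize rational closure in description logics. Giordano and Theseider Dupré applied this semantics to an extension of $\mathcal{SROEL}(\sqcap,\times)$, the logic underlying OWL EL, in which typicality concepts $\mathbf T(C)$ may occur on both sides of inclusions and inside existential restrictions. They proved instance checking $\Pi^P_2$-hard and gave no upper bound. We show that it is $\Pi^2_2$-complete, that is, complete for the second level of third-order arithmetic. Hardness holds in $\mathcal{EL}^\bot$ with typicality, without nominals or role axioms. In particular, one such knowledge base entails an assertion if and only if the Continuum Hypothesis holds. The problem remains undecidable over finite models. It is ExpTime-complete when $\mathbf T$ never occurs inside an existential restriction. Without role axioms and $\mathit{Self}$, it is decidable when such occurrences are confined to one side of the inclusions.

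## 1 Introduction

Among the nonmonotonic extensions of description logics (DLs), those based on the rational closure of Lehmann and Magidor (1992) are valued for their low cost. Giordano et al. (2015) characterized rational closure for $\mathcal{ALC}$ by *minimal canonical models*. These contain an element of every consistent type, and give each element as low a rank as possible while the extensions of all concepts stay fixed. The characterization concerns *simple* knowledge bases (KBs), whose defeasible inclusions have the form $\mathbf T(C)\sqsubseteq D$.

Giordano and Theseider Dupré (2016) introduced $\mathcal{SROEL}(\sqcap,\times)^{\mathbf R}\mathbf T$, a logic of the $\mathcal{EL}$ family in which $\mathbf T(C)$ is used like an ordinary concept. Having observed that canonical models may fail to exist, they defined an alternative $\mathbf T$-minimal semantics, which depends on the query, and encoded it in Answer Set Programming (ASP). For minimal canonical models they later proved a $\Pi^P_2$ lower bound (Giordano and Theseider Dupré 2018). To our knowledge it has remained open whether reasoning under this semantics is decidable.

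In this paper we determine its exact complexity. Instance checking is $\Pi^2_2$-complete, already for $\mathcal{EL}^\bot$ with typicality. It therefore has no complete proof calculus, and no computable translation into a decidable formalism or into any problem of the analytical hierarchy. This holds although only ranks are minimized and roles may vary.

We then identify the responsible construct, namely typicality inside existential restrictions. Without it the problem is ExpTime-complete for the full logic. This case covers the normal form of Giordano and Theseider Dupré, so no computable normalization preserves minimal canonical entailment. For KBs without role axioms and $\mathit{Self}$, undecidability requires the construct on both sides of inclusions.

## 2 Typicality in $\mathcal{SROEL}$

We follow Giordano and Theseider Dupré (2016). The sets of concept, role and individual names are countably infinite. *Plain concepts* are given by
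$$C ::= A\mid\top\mid\bot\mid C\sqcap C\mid\exists R.C\mid\exists R.\mathit{Self}\mid\{a\}.$$
*Extended concepts* are built with $\sqcap$ and $\exists R$ from plain concepts and concepts $\mathbf T(C)$ with $C$ plain.

A KB is a finite set of inclusions between extended concepts, assertions $C(a)$ and $R(a,b)$, and role axioms. The role axioms are $R\sqsubseteq R'$, $R_1\circ R_2\sqsubseteq R$, $R_1\sqcap R_2\sqsubseteq R$, $C\times D\sqsubseteq R$ and $R\sqsubseteq C\times D$, with $C,D$ plain. They obey the restrictions of Krötzsch (2010), under which consistency of KBs without $\mathbf T$ is decidable in polynomial time. In particular, roles in conjunctions must not subsume a chain. Chains need not be regular. A *query* is an inclusion or an assertion $C(a)$. The fragment $\mathcal{EL}^\bot\mathbf T$ has no role axioms, nominals or $\mathit{Self}$.

**Definition 1.** A *ranked interpretation* $\mathcal M=(\Delta,I,k)$ is a classical interpretation $(\Delta,I)$ with a function $k$ from $\Delta$ to the ordinals. We put $k(C)=\min\{k(x):x\in C^I\}$, with $\min\emptyset=\infty$, and $\mathbf T(C)^I=\{x\in C^I:k(x)=k(C)\}$.

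Models are defined as usual. Let $\mathcal C_K$ be the set of concepts $B$ such that $\mathbf T(B)$ occurs in $K$, and let $n=|\mathcal C_K|$. The next lemma is a variant of the Small Rank theorem of Giordano and Theseider Dupré (2016).

**Lemma 1.** Let $(\Delta,I,k)$ be a model of $K$. Let $k^\circ(x)$ be the number of distinct values $k(B)$, $B\in\mathcal C_K$, that are smaller than $k(x)$. Then $k^\circ\le k$, and $(\Delta,I,k^\circ)$ is a model of $K$.

## 3 Minimal canonical entailment

Given $K$ and a query $Q$, let $\mathcal S$ be the set of their plain subconcepts. The *type* of an element is the set of concepts in $\mathcal S$ that contain it. A type is *consistent* if it is realized in some model of $K$. A model is *canonical* if it realizes every consistent type.

**Definition 2.** We write $\mathcal M'\prec\mathcal M$ if the two interpretations have the same domain, every plain concept has the same extension in both, $k'\le k$ pointwise, and $k'\ne k$. A model $\mathcal M$ of $K$ is *minimal* if no model of $K$ is below it in $\prec$. We write $K\models_{min}Q$ if $Q$ holds in all minimal canonical models of $K$.

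Call a model *f-minimal* if no model is obtained from it by lowering ranks while keeping $I$ fixed. This is the notion of minimality in Giordano et al. (2013). Minimal models are f-minimal. By Lemma 1, an f-minimal model has ranks at most $n$ and an element of rank $0$. A *countermodel* is a model of $K$ that falsifies $Q$.

An interpretation is *thin* if $|\Delta|\le2^{\aleph_0}$ and each role is finitely branching or has only countable connected components. Countable interpretations are thin.

**Lemma 2.** A thin f-minimal canonical countermodel becomes a minimal one after reinterpreting concept names that occur in neither $K$ nor $Q$.

**Lemma 3.** If there is a minimal canonical countermodel, there is one of cardinality at most $2^{\aleph_0}$.

Lemmas 1–3 are proved in Appendix A.

A $\Sigma^2_2$ sentence has the form $\exists Y\forall X\varphi$, where $X,Y$ range over sets of reals and $\varphi$ quantifies only over numbers and reals. The $\Pi^2_2$ sentences are their negations. A problem is $\Pi^2_2$-complete if it is many-one equivalent to the set of true $\Pi^2_2$ sentences.

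**Theorem 1.** Deciding $K\models_{min}Q$ in $\mathcal{SROEL}(\sqcap,\times)^{\mathbf R}\mathbf T$ is $\Pi^2_2$-complete. Hardness holds for $\mathcal{EL}^\bot\mathbf T$ KBs and queries $\mathbf T(H)(a)$ with $H$ a concept name.

**Corollary 1.** One can construct an $\mathcal{EL}^\bot\mathbf T$ KB $K$ for which ZFC proves that $K\models_{min}\mathbf T(H)(a)$ is equivalent to the Continuum Hypothesis.

**Corollary 2.** Instance checking in $\mathcal{EL}^\bot\mathbf T$ is undecidable over finite minimal canonical models, and over finite f-minimal canonical models. Over arbitrary f-minimal canonical models it is at least as hard as validity in monadic second-order logic with one binary relation.

## 4 Second-order sentences as knowledge bases

Minimality says that every attempt to lower ranks fails. We describe such attempts by tests. A *structure* is a classical interpretation. *Letters* are additional concept names that the structure leaves uninterpreted.

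**Definition 3.** A *test* is a pair $(\mathcal T,\mathcal W)$, where $\mathcal T$ is a finite set of $\mathcal{ALC}$ inclusions and $\mathcal W$ is a finite set of $\mathcal{ALC}$ concepts, both possibly containing letters. A structure *fails* the test if the letters can be interpreted so that $\mathcal T$ holds and every concept in $\mathcal W$ is nonempty. Otherwise it *passes*.

A test is *basic* if its only letter is $P$, its inclusions are in $\mathcal{EL}^\bot$, and each member of $\mathcal W$ has the form $W\sqcap P$ with $W$ a concept name of the structure.

Passing $(\emptyset,\{C\sqcap\neg D\})$ means that $C\sqsubseteq D$ is *valid*, that is, true under all interpretations of the letters. The reduction has three parts, whose proofs are in Appendix B.

**Part 1. From sentences to tests.** Let $\Psi=\neg\exists\bar X\varphi$, where $\varphi$ is a first-order sentence in the relation symbols $\bar X,\bar Y$.

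We first remove equality. Replace it by a new free symbol $\approx$, require $\approx$ to be a congruence for $\bar Y$, and restrict $\bar X$ to relations that respect $\approx$. Call the result $\Psi'$. By taking quotients, and preimages under surjections, $\Psi$ has a model of cardinality at most $2^{\aleph_0}$ iff $\Psi'$ has a model with domain $2^\omega$.

Naming subformulas by further quantified relations, we write $\neg\Psi'$ as
$$\exists\bar X\ \bigwedge_j\ \forall x_1\dots x_{q-2}\,\exists x_{q-1}\,\psi_j,$$
with each $\psi_j$ free of quantifiers and equality, and with all arities at most $q$. By repeating last arguments we make every symbol $q$-ary, so that it denotes a subset of $\Omega=(2^\omega)^q$.

Consider the following maps on $\Omega$:

- $s_\sigma(v)=(v_{\sigma(1)},\dots,v_{\sigma(q)})$, for each $\sigma:\{1,\dots,q\}\to\{1,\dots,q\}$;
- $\delta$ deletes the first bit of every coordinate;
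- $\varepsilon$ keeps the bits in positions $0,2,4,\dots$ of every coordinate;
- $\theta$ deletes the first bit of coordinate $q-1$ and prefixes $0$ to coordinate $q$;
- $\eta=\delta\theta$.

They satisfy the *identities*
$$\delta s_\sigma=s_\sigma\delta,\qquad \delta\eta=\eta\delta,\qquad \delta\varepsilon=\varepsilon\delta\delta,\qquad \delta\theta=\eta.$$
Put $B_i=\{v:v_i(0)=1\}$. The maps also satisfy *first-bit laws*: $\theta v\notin B_q$, and for every other choice of a map $f$ and an index $i$ there are $j,l$ such that $fv\in B_i$ iff $\delta^lv\in B_j$.

Our structures have a role for each map, a role $c$, and concept names $B_i$ and $\bar Y$. Every atom of $\psi_j$ has the form $Z(s_\sigma v)$. Let $\psi_j^\sharp$ be the concept obtained by replacing each such atom with $\exists s_\sigma.Z$. Let $\rho$ send $q-1$ to $q$ and fix the other indices. With letters $X,X',\bar X,G_j$, and $\oplus$ for exclusive or, the tests are as follows.

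- **(T1)** Each map is a total function, and the identities and first-bit laws hold. These conditions are expressed, respectively, by validity of $\exists f.X\equiv\forall f.X$, of inclusions $\exists f_1\cdots\exists f_p.X\sqsubseteq\exists f'_1\cdots\exists f'_{p'}.X$, and of inclusions without letters.
- **(T2)** $X\sqsubseteq\exists c.X$ and $\exists\theta.\exists c.X\sqsubseteq\exists c.X$ are valid.
- **(T3)** $\mathcal T=\{\exists\varepsilon.X\sqcap\exists\delta.\exists\varepsilon.X'\sqsubseteq\bot\}$ and $\mathcal W=\{X,X'\}$.
- **(T4)** For each $Y$ in $\bar Y$: $\mathcal T$ consists of $X\sqsubseteq\exists\delta.\exists\delta.X$ and all $X\sqsubseteq(B_i\leftrightarrow\exists\delta.B_i)$, and $\mathcal W=\{X\sqcap\exists\varepsilon.Y\sqcap\exists\delta.\exists\varepsilon.\neg Y\}$.
- **(T5)** $\mathcal T$ consists of all $B_q\sqsubseteq\psi_j^\sharp\sqcup\exists c.(B_{q-1}\oplus\exists s_\rho.G_j)$, and $\mathcal W=\emptyset$.

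In (T5) the letter $G_j$ stores a Skolem function bit by bit. A quantifier over reals is thus replaced by a countable disjunction, which keeps the intended structure thin.

**Proposition 1.** If $\Psi$ has a model of cardinality at most $2^{\aleph_0}$, then some thin structure passes (T1)–(T5). If any structure passes them, then $\Psi$ has such a model.

**Part 2. From tests to basic tests.** Let a finite set of tests be given. By introducing and defining a letter for every subconcept, we may assume two things: the inclusions are $\mathcal{EL}^\bot$ inclusions over concept names, letters and negated letters, and each $\mathcal W$ consists of letters.

Let $\mathcal X$ be the set of all letters. Take new concept names $V,N$ and $X^+,X^-$ for $X\in\mathcal X$, and new roles $\mathit{mk},\mathit{ow}$. For $\chi\subseteq\mathcal X$, let $N_\chi$ be the conjunction of $N$, of $X^+$ for $X\in\chi$, and of $X^-$ for $X\notin\chi$. The $\mathit{mk}$-successors in $N$ of an element of $V$ are its *markers*. An element chooses its letters by putting a marker into $P$.

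The basic tests are the following. In (B2) and (B3), $\mathcal W=\{V\sqcap P\}$.

- **(B1)** Tests for the inclusions $V\sqcap N\sqsubseteq\bot$, $X^+\sqcap X^-\sqsubseteq\bot$, $V\sqsubseteq\exists\mathit{mk}.N_\chi$, and $V\sqcap\exists\mathit{mk}.(N\sqcap\exists\mathit{ow}.(V\sqcap A))\sqsubseteq A$ for each original concept name $A$. Here an inclusion $W\sqcap C\sqsubseteq D$ holds iff $(\{P\sqsubseteq C,\ P\sqcap D\sqsubseteq\bot\},\{W\sqcap P\})$ is passed.
- **(B2)** $\mathcal T=\{V\sqcap P\sqsubseteq E_0,\ \ N\sqcap P\sqcap\exists\mathit{ow}.(V\sqcap P)\sqsubseteq\bot\}$, where $E_0=\exists\mathit{mk}.(N\sqcap P)$.
- **(B3)** $\mathcal T=\{V\sqcap P\sqsubseteq\exists\mathit{mk}.(N\sqcap\exists\mathit{ow}.(V\sqcap E)),\ \ V\sqcap P\sqcap E\sqsubseteq\bot\}$. There is one test for $E=E_0$, and one for $E=\exists R.(V\sqcap E_0)$ for each original role $R$.
- **(B4)** One test for each original test $(\mathcal T,\mathcal W)$. Put $\widehat X=\exists\mathit{mk}.(N\sqcap X^+\sqcap P)$ and $\widehat{\neg X}=\exists\mathit{mk}.(N\sqcap X^-\sqcap P)$. Extend this to concepts by $\widehat{\exists R.C}=\exists R.(V\sqcap\widehat C)$, leaving names and conjunctions as they are. The inclusions are $V\sqsubseteq E_0$, all $V\sqcap\widehat X\sqcap\widehat{\neg X}\sqsubseteq\bot$, and $V\sqcap\widehat C\sqsubseteq\widehat D$ for $C\sqsubseteq D$ in $\mathcal T$. The concepts required to be nonempty are $X^+\sqcap P$ for $X\in\mathcal W$.

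**Proposition 2.** Some structure passes the original tests iff some structure with $V\neq\emptyset$ passes (B1)–(B4). The forward direction preserves thinness and finiteness.

**Part 3. From basic tests to a KB.** Let $(\mathcal T_t,\mathcal W_t)$, $1\le t\le m$, be basic tests. Take new concept names $O,H,F,F_0,\dots,F_m$ and new roles $g,\mathit{fl}$, and abbreviate
$$\mathit{Act}=\exists g.(O\sqcap\mathbf T(\top)),\qquad\mathit{On}_t=\exists\mathit{fl}.(F_t\sqcap\mathbf T(H)).$$
The *active* elements, those in $\mathit{Act}$, form the structure under test. Test $t$ is switched on by lowering all of $F_t$ to the rank of $H$. The concept $F_0$ records that some test is on.

Let $C^*$ be obtained from $C$ by replacing $P$ with $\mathbf T(\top)$ and, recursively, $\exists R.D$ with $\exists R.(\mathit{Act}\sqcap D^*)$. The KB $K$ consists of:

1. $F_0(a)$ and $(\mathit{Act}\sqcap V)(b)$.
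2. $\mathit{Act}\sqcap O\sqsubseteq\bot$, $\ \mathit{Act}\sqcap H\sqsubseteq\bot$ and $H\sqcap\mathbf T(\top)\sqsubseteq\bot$.
3. For $0\le t\le m$: $F_t\sqsubseteq H$, $\ F_t\sqsubseteq\mathbf T(F_t)$, $\ \mathit{Act}\sqsubseteq\exists\mathit{fl}.F_t$, and $F_t\sqcap F_u\sqsubseteq\bot$ for $u\ne t$. For $t\ge1$ also $F_t\sqsubseteq F$.
4. For $t\ge1$ and $W\sqcap P\in\mathcal W_t$: $H\sqsubseteq W$, $\ W\sqcap\mathbf T(\top)\sqsubseteq\mathit{Act}$ and $F_t\sqcap\mathbf T(W)\sqsubseteq\bot$.
5. $\mathit{Act}\sqcap\mathbf T(\top)\sqsubseteq\mathit{On}_0$, $\ \mathit{Act}\sqcap\mathit{On}_t\sqsubseteq\mathit{On}_0$ for $t\geq1$, and $\mathit{Act}\sqcap\mathit{On}_0\sqsubseteq\exists\mathit{fl}.(F\sqcap\mathbf T(H))$.
6. For $t\ge1$ and $C\sqsubseteq D$ in $\mathcal T_t$: $\mathit{Act}\sqcap\mathit{On}_t\sqcap C^*\sqsubseteq D^*$.

**Proposition 3.** Let $Q=\mathbf T(H)(a)$.

(i) If $K$ has an f-minimal countermodel, then some structure with $V\ne\emptyset$ passes all the tests.

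(ii) If a structure with $V\ne\emptyset$ passes all the tests, then $K$ has an f-minimal canonical countermodel. It can be taken thin, or finite, if the structure is.

## 5 Deciding minimal canonical entailment

An occurrence of $\mathbf T$ is *deep* if it lies inside an existential restriction, as in $\exists\mathit{owns}.\mathbf T(\mathit{Car})\sqsubseteq\mathit{Driver}$ or $\mathit{Lab}\sqsubseteq\exists\mathit{head}.\mathbf T(\mathit{Professor})$. A concept, KB or query is *flat* if it has no deep occurrence. Simple KBs are flat, and so are KBs in the normal form of Giordano and Theseider Dupré (2016). We count assertions of the KB as right-hand sides.

**Theorem 2.** For flat KBs and flat queries in $\mathcal{SROEL}(\sqcap,\times)^{\mathbf R}\mathbf T$, deciding $K\models_{min}Q$ is ExpTime-complete. Hardness holds for instance checking with simple KBs in normal form.

The lower bound uses role axioms, and comes from deciding whether a canonical model exists at all.

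**Theorem 3.** Suppose that $K$ has no role axioms and that $\mathit{Self}$ occurs in neither $K$ nor $Q$. Then deciding $K\models_{min}Q$ is

(i) in coNExpTime if all right-hand sides in $K$ are flat;

(ii) in 2ExpTime if all left-hand sides in $K$ are flat.

Both theorems are proved in Appendix C.

By Theorems 1 and 2, no computable translation into normal form preserves minimal canonical instance checking. The usual translation introduces a concept name for $\mathbf T(C)$. That name is a plain concept, so Definition 2 freezes its extension.

## 6 Conclusions and Related Work

We have shown that minimal canonical entailment with unrestricted typicality is $\Pi^2_2$-complete, and that restricting deep occurrences restores decidability. This gives a further reason for the move of Giordano and Theseider Dupré (2016) to $\mathbf T$-minimal models: no encoding in finite ground ASP programs can capture the original semantics on the whole language.

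For simple KBs in $\mathcal{ALC}$, rational closure is in ExpTime (Giordano et al. 2015). Casini et al. (2019) give a polynomial procedure for nominal safe $\mathcal{ELO}_\bot$, and Bonatti (2019) studies logics without the disjoint model union property. Booth et al. (2019) treat free occurrences of typicality in the propositional case, where there are no deep occurrences.

The closest undecidability results concern circumscription. Bonatti et al. (2009) prove that $\mathcal{ALC}$ with a fixed role is outside the analytical hierarchy, and Bonatti et al. (2011) prove undecidability for $\mathcal{EL}$ with fixed roles. Di Stefano et al. (2025) prove undecidability for $\mathcal{EL}$ when all predicates are minimized. Using minimality as a universal quantifier over sets is common to these works. Our tests are a form of modal frame validity, whose second-order strength is due to Thomason (1975). The filtration in Theorem 3(i) resembles the finite model arguments of Bonatti et al. (2009).

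In Definition 2, by contrast, roles are neither fixed nor minimized. The concepts determine them only in part, and Lemmas 2 and 3 show that this places the problem at the cardinality of the continuum. We do not know whether the bounds in Theorem 3 are tight.

## References

- Bonatti, P. A. 2019. Rational closure for all description logics. *Artif. Intell.* 274.
- Bonatti, P. A., Faella, M. and Sauro, L. 2011. Defeasible inclusions in low-complexity DLs. *JAIR* 42.
- Bonatti, P. A., Lutz, C. and Wolter, F. 2009. The complexity of circumscription in DLs. *JAIR* 35.
- Booth, R., Casini, G., Meyer, T. and Varzinczak, I. 2019. On rational entailment for propositional typicality logic. *Artif. Intell.* 277.
- Casini, G., Straccia, U. and Meyer, T. 2019. A polynomial time subsumption algorithm for nominal safe $\mathcal{ELO}_\bot$ under rational closure. *Inf. Sci.* 501.
- Chandra, A., Kozen, D. and Stockmeyer, L. 1981. Alternation. *JACM* 28.
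- Di Stefano, F., Manière, Q., Ortiz, M. and Šimkus, M. 2025. Minimal model reasoning in description logics: Don't try this at home! *KR 2025*.
- Giordano, L., Gliozzi, V., Olivetti, N. and Pozzato, G. L. 2013. On rational closure in description logics of typicality. arXiv:1305.1060.
- Giordano, L., Gliozzi, V., Olivetti, N. and Pozzato, G. L. 2015. Semantic characterization of rational closure: From propositional logic to description logics. *Artif. Intell.* 226.
- Giordano, L. and Theseider Dupré, D. 2016. ASP for minimal entailment in a rational extension of SROEL. *TPLP* 16.
- Giordano, L. and Theseider Dupré, D. 2018. Defeasible reasoning in SROEL: from rational entailment to rational closure. *Fundam. Inform.* 161.
- Grädel, E. 2002. Guarded fixed point logics and the monadic theory of countable trees. *Theor. Comput. Sci.* 288.
- Gurevich, Y. and Koryakov, I. 1972. Remarks on Berger's paper on the domino problem. *Siberian Math. J.* 13.
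- Krötzsch, M. 2010. Efficient inferencing for OWL EL. *JELIA 2010*.
- Lehmann, D. and Magidor, M. 1992. What does a conditional knowledge base entail? *Artif. Intell.* 55.
- Sattler, U. and Vardi, M. 2001. The hybrid μ-calculus. *IJCAR 2001*.
- Thomason, S. K. 1975. Reduction of second-order logic to modal logic. *Z. Math. Logik Grundlagen Math.* 21.

## Appendix A Proofs of Lemmas 1–3

**Proof of Lemma 1.** If $j$ distinct ordinals lie below $k(x)$, then $j\le k(x)$. So $k^\circ\le k$. Let $B\in\mathcal C_K$. The elements of $B$ of rank $k(B)$ all receive the same new rank, and the other elements of $B$ receive a larger one. Hence $\mathbf T(B)$ keeps its extension. ∎

**Proof of Lemma 2.** For each role that is not finitely branching, enumerate each of its connected components. There are at most $2^{\aleph_0}$ points and components. So there is a countable Boolean algebra $\mathcal U$ of subsets of $\Delta$ with the following properties:

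- it separates points;
- for each such role, it separates the components by unions of components;
- for each such role and each $i$, it contains the set of $i$-th elements of the components.

Let $R(x)$ be the set of $R$-successors of $x$. For all $x,y,R$ there is $U\in\mathcal U$ with $y\in U$ and $U\cap R(x)\subseteq\{y\}$. If $R(x)$ is finite, this follows from separation of points. Otherwise, separate the component of $y$ from that of $x$ if they differ. If they coincide and $y$ is the $i$-th element, use the set of $i$-th elements.

Give each member of $\mathcal U$ a concept name not in $K$ or $Q$. Let $I'$ agree with the resulting interpretation on all plain concepts. Write $R'(x)$ for the successors in $I'$, and choose $U$ for $x,y,R$ as above.

If $y\notin R(x)$, then $x\notin\exists R.U$, so $y\notin R'(x)$. Thus $R'(x)\subseteq R(x)$. If $y\in R(x)$, then $x\in\exists R.U$, and the witness in $I'$ can only be $y$. So $I'$ has the same roles. It also has the same concept names and, through nominals, the same individuals. Hence f-minimality implies minimality. ∎

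**Proof of Lemma 3.** Let $\mathcal M$ be a minimal canonical countermodel. Regard it as a first-order structure with a unary predicate for each of its finitely many ranks. Every extended concept is then first-order definable.

Write $x\sim y$ if $x$ and $y$ have the same rank and lie in the same plain concepts. There are at most $2^{\aleph_0}$ classes. By the Löwenheim–Skolem theorem, some elementary substructure $\mathcal N$ of cardinality at most $2^{\aleph_0}$ meets every class. It is a canonical countermodel.

Suppose that $\mathcal N'\prec\mathcal N$ is a model of $K$. Choose a map $h$ from $\mathcal M$ onto $\mathcal N$ that is the identity on $\mathcal N$ and satisfies $h(x)\sim x$. Define $\mathcal M'$ on the domain of $\mathcal M$ by pulling back the concept names, roles and ranks of $\mathcal N'$ along $h$, and keeping the individuals.

The map $h$ is onto, and the preimage of a named element is that element alone, since nominals are plain concepts. By induction, $C^{\mathcal M'}=h^{-1}(C^{\mathcal N'})$ for every extended concept $C$. Role axioms and role assertions are preserved by pullback, so $\mathcal M'\models K$. For plain $C$ we get $C^{\mathcal M'}=h^{-1}(C^{\mathcal N})=C^{\mathcal M}$. No rank has increased, and some rank has decreased. Thus $\mathcal M'\prec\mathcal M$, a contradiction. ∎

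## Appendix B Proofs for Section 4 and of Theorem 1

### B.1 Proof of Proposition 1

For an interpretation of $\bar Y$ over $2^\omega$, let $\Omega(\bar Y)$ be the structure on $\Omega$ with the given maps and sets, and with $c=\{(v,\theta^lv):v\in\Omega,\ l\ge0\}$. Since $\theta$ is at most two-to-one, the components of $c$ are countable. So $\Omega(\bar Y)$ is thin.

It clearly passes (T1) and (T2). It passes (T3) because any two tuples can be interleaved. It passes (T4) because the inclusions there force $\varepsilon z=\varepsilon\delta z$ for all $z\in X$.

*Claim.* $\Omega(\bar Y)$ fails (T5) iff $(2^\omega,\bar Y)\models\neg\Psi'$.

Write $v=(\bar x,y,w)$. The $j$-th inclusion says that whenever $w(0)=1$, either $\psi_j(\bar x,y)$ holds, or for some $l$ the bit $y(l)$ differs from the truth value of $G_j(\bar x,0^lw,0^lw)$.

Suppose the inclusions hold. Given $\bar x$, fix $w$ with $w(0)=1$, and let $y(l)$ be that truth value for every $l$. Then $\psi_j(\bar x,y)$ holds. So $\neg\Psi'$ is true.

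Conversely, let $\bar X$ and Skolem functions $f_j$ witness $\neg\Psi'$. Put $(\bar x,z,z)$ into $G_j$ iff, for some $l$, $z$ begins with $0^l1$ and $f_j(\bar x)(l)=1$. Each $y$ either equals $f_j(\bar x)$ or differs from it at some $l$, so the inclusions hold. This proves the claim, and with it the first half of the proposition.

Now let a structure $\mathcal G$ pass all the tests. Define $\pi:\mathcal G\to\Omega$ by $\pi(u)_i(l)=1$ iff $\delta^lu\in B_i$. Then $\pi$ commutes with $\delta$, and $u\in B_i$ iff $\pi(u)\in B_i$.

It also commutes with every other map $f$. Indeed, the identities rewrite $\delta^lf$ as $f'\delta^{l'}$ for one of the maps $f'$. A first-bit law then determines from $\pi(u)$ whether $\delta^lfu\in B_i$. The same calculation is valid in $\Omega$, so $\pi(fu)=f\pi(u)$.

Suppose that $\pi(u)=\pi(u')$, $u\in Y$ and $u'\notin Y$. By (T3), applied to singletons, there is $z$ with $\varepsilon z=u$ and $\varepsilon\delta z=u'$. Then $\varepsilon\pi(z)=\varepsilon\delta\pi(z)$, so bits $2l$ and $2l+1$ agree in every coordinate of $\pi(z)$. The set $X=\{\delta^{2l}z:l\ge0\}$ shows that $\mathcal G$ fails (T4), a contradiction. Hence each $Y^{\mathcal G}$ is the preimage of a set $Y'\subseteq\Omega$.

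Suppose $(2^\omega,\bar Y')\models\neg\Psi'$. Take the letters provided by the claim and pull them back along $\pi$. Concepts that do not mention $c$ are then interpreted by preimages. By (T2), every $\theta^lu$ is a $c$-successor of $u$. So the inclusions of (T5) hold in $\mathcal G$, a contradiction. Therefore $(2^\omega,\bar Y')\models\Psi'$. ∎

### B.2 Proof of Proposition 2

Let $\mathcal G$ pass the original tests. Let $V$ be its domain. For each $x$ and $\chi$, add a marker $(x,\chi)$ belonging to exactly the names in $N_\chi$, with an $\mathit{mk}$-edge from $x$ and an $\mathit{ow}$-edge back. This preserves thinness and finiteness.

The inclusions in (B1) hold. In (B2) and (B3), any element of $V\sqcap P$ that satisfies the first inclusion leads to a violation of the second. If some $P$ witnessed failure of a test in (B4), each $x$ would have exactly one marker $(x,\chi)$ in $P$. Making the letters in $\chi$ true at $x$ would show that $\mathcal G$ fails the original test.

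Conversely, let a structure with $V\ne\emptyset$ pass (B1)–(B4). For $x\in V$, let $\mu(x)$ be the set of its markers. By (B1), $V$ and $N$ are disjoint and $\mu(x)$ meets every $N_\chi$. By (B2) with $P=\{x,w\}$, each $w\in\mu(x)$ has an $\mathit{ow}$-edge to $x$.

Suppose that $x,x'\in V$ share a marker, and let $w\in N$. Apply (B3) with $P=\{x,w\}$. If $x'\in E$, the first inclusion holds, so the second must fail, and $x\in E$.

For $E=E_0$ this gives $\mu(x')\subseteq\mu(x)$, and by symmetry $\mu(x')=\mu(x)$. So sharing a marker is an equivalence relation $\simeq$ on $V$. For $E=\exists R.(V\sqcap E_0)$ it shows that every $R$-successor of $x'$ in $V$ is equivalent to an $R$-successor of $x$ in $V$. By (B1), equivalent elements satisfy the same original concept names. Thus $\simeq$ is a bisimulation on the restriction to $V$. Let $\mathcal G$ be the quotient.

Suppose $\mathcal G$ fails an original test, and let $\chi(x)$ be the set of letters true at the class $[x]$. Put
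$$P=\bigcup_{x\in V}\big(\mu(x)\cap N_{\chi(x)}\big).$$
Then $\mu(x)\cap P=\mu(x)\cap N_{\chi(x)}\ne\emptyset$ for every $x\in V$. Since $X^+$ and $X^-$ are disjoint, $\widehat X$ holds at $x$ iff $X\in\chi(x)$, and $\widehat{\neg X}$ holds iff $X\notin\chi(x)$. By induction, $\widehat C$ holds at $x$ iff $C$ holds at $[x]$. So the corresponding test in (B4) is failed, a contradiction. ∎

### B.3 Proof of Proposition 3

(i) Let $(\Delta,I,k)$ be an f-minimal countermodel. Then $\mathbf T(\top)$ is the set of elements of rank $0$. Put $j=k(H)$. By (2), $j\ge1$.

By (3), all elements of any one $F_t$ have the same rank. As $a\notin\mathbf T(H)$, the rank of $F_0$ exceeds $j$, so $\mathit{On}_0$ is empty. By (5), no active element has rank $0$ or lies in any $\mathit{On}_t$. Since $b$ is active and has an $\mathit{fl}$-successor in each $F_t$, every $F_t$ has rank greater than $j$.

Let $\mathcal F$ be the restriction of $I$ to the active elements. It contains $b\in V$. Suppose that $\mathcal F$ fails test $t$, with witness $P$. By (2), $P$ is disjoint from $O$ and $H$. Define $k'$ to be $0$ on $P$, $j$ on $F_0\cup F_t$, and $k$ elsewhere. Then $k'\le k$ and $k'(a)<k(a)$.

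Under $k'$, the concept $\mathbf T(\top)$ gains exactly $P$, and $\mathbf T(H)$ gains exactly $F_0\cup F_t$. So $\mathit{Act}$ is unchanged. The concepts $\mathit{On}_0$ and $\mathit{On}_t$ hold at all active elements, and the other $\mathit{On}_u$ are empty. Hence (1), (2), (3) and (5) hold.

At active elements, $C^*$ has the value that $C$ has in $\mathcal F$ with $P$. So (6) holds.

For (4), the new elements of rank $0$ are active. If $W\sqcap P\in\mathcal W_t$, then $k'(W)=0<j$, so no element of $F_t$ is a typical $W$. For $u\notin\{0,t\}$ and $W\sqcap P\in\mathcal W_u$, the rank of $F_u$ exceeds $j\ge k'(W)$. Thus $k'$ gives a model, contradicting f-minimality.

(ii) Let $\mathcal F$ pass the tests, with $V\ne\emptyset$. For each consistent type choose a model of $K$ realizing it. Form the disjoint union of their classical parts, filtrate it through $\mathcal S$, and delete all $g$-edges. No concept in $\mathcal S$ mentions $g$. So the resulting finite structure $J$ realizes all consistent types and satisfies the inclusions of $K$ that do not contain $\mathbf T$.

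Take the disjoint union of $\mathcal F$, $J$ and new elements $o,e,f_0,\dots,f_m$, interpreted as follows.

- Put $o$ in $O$, each $f_t$ in $F_t$, and $f_1,\dots,f_m$ in $F$.
- Put $e$ and all $f_t$ in $H$ and in every $W$ occurring in (4).
- Give each element of $\mathcal F$ a $g$-edge to $o$ and $\mathit{fl}$-edges to all $f_t$.
- Interpret $a$ as $f_0$, and $b$ as an element of $V^{\mathcal F}$.
- Let $k$ be $0$ on $o$, $1$ on $\mathcal F$ and $e$, and $2$ elsewhere.

Then $\mathit{Act}$ is the domain of $\mathcal F$, $\mathbf T(\top)=\{o\}$, $\mathbf T(H)=\{e\}$, and every $\mathit{On}_t$ is empty. Each $W$ in (4) has rank $1$, while each $F_t$ has rank $2$. So we have a canonical countermodel, which is thin or finite if $\mathcal F$ is.

Let $k'\le k$ give a model of $K$ with the same $I$. Then $k'(o)=0$, so $\mathit{Act}$ is unchanged. By (2), $k'(e)=k'(H)=1$.

Suppose $k'(f_t)=1$ for some $t\ge1$. Then $\mathit{On}_t$ holds throughout $\mathcal F$. By (6), the set $P$ of elements of $\mathcal F$ of rank $0$ satisfies $\mathcal T_t$. Let $W\sqcap P\in\mathcal W_t$. By (4), $f_t$ is a $W$ but not a typical one, so some $W$ has rank $0$, and that element is active. Hence $\mathcal F$ fails test $t$, a contradiction.

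So $k'(f_t)=2$ for all $t\ge1$. By (5), $\mathit{On}_0$ is false on $\mathcal F$. Therefore $k'(f_0)=2$ and no element of $\mathcal F$ has rank $0$. We have shown that $k'=k$ outside $J$. Choose such a $k'$ with the least sum of ranks over the finite set $J$. It gives an f-minimal canonical countermodel. ∎

### B.4 Proofs of Theorem 1 and its corollaries

**Lower bound.** Given a $\Sigma^2_2$ sentence $\exists Y\forall X\varphi$, let $\Psi$ state the following:

- the domain consists of a copy of $(\omega,+,\cdot)$ and of its power set, with membership;
- $\forall X\varphi$ holds, with $Y$ a free symbol.

Induction and the condition that every set of numbers is represented need only universal set quantifiers, so $\Psi$ has the form required in Part 1. It has a model iff the given sentence is true, and all its models have cardinality $2^{\aleph_0}$.

Build $K$ from $\Psi$ by Parts 1–3. If the sentence is true, Propositions 1–3 give a thin f-minimal canonical countermodel, and Lemma 2 makes it minimal. Conversely, a minimal canonical countermodel is f-minimal, so Propositions 3, 2 and 1 give a model of $\Psi$. Hence $K\models_{min}\mathbf T(H)(a)$ iff the sentence is false.

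**Upper bound.** By Lemmas 1 and 3, $K\not\models_{min}Q$ iff there is a canonical countermodel $\mathcal M$, with a set of reals as its domain and ranks at most $n$, such that no $\mathcal M'\prec\mathcal M$ is a model of $K$. Each such interpretation is coded by one set of reals.

Membership in a plain concept is witnessed by finitely many elements, which can be coded by one real. So it is expressible by real quantifiers, uniformly in the concept. The same is then true of concept ranks, extended concepts, satisfaction of $K$ and $Q$, and $\prec$. Consistency of a type is, by Lemma 1, a first-order satisfiability question, and hence arithmetical. The whole condition is therefore $\Sigma^2_2$, uniformly in $K$ and $Q$. ∎

**Remark.** The lower bound persists if Definition 2 compares only concepts over the signature of $K$. Add to $K$ the tautology $\exists\ell.\exists\ell'.\exists\ell''.\mathbf T(\top)\sqsubseteq\top$, with new roles; this leaves $\mathcal S$ unchanged. Instead of naming the sets $U_0,U_1,\dots$ in Lemma 2, add elements $z_0,z_1,\dots$ of rank $0$. Draw $\ell$-edges to $z_i$ from $z_{i+1}$ and from all members of $U_i$. Put an $\ell'$-loop at $z_0$ and $\ell''$-loops at all $z_i$.

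On the old domain, $(\exists\ell)^{i+1}.\exists\ell'.\top$ defines $U_i$. For each old role $R$, the concepts $\exists R.\exists\ell''.\top$ and $\exists R.\top$ exclude $R$-edges to and from the $z_i$. The proof of Lemma 2 then applies to the old roles.

**Proof of Corollary 1.** The Continuum Hypothesis says that some well-order of the reals has only countable proper initial segments. Its negation has the form $\forall X\varphi$, and so is $\Sigma^2_2$. Apply the reduction, whose correctness was proved in ZFC. ∎

**Proof of Corollary 2.** Tile sets that admit no tiling are recursively inseparable from those that admit a periodic one (Gurevich and Koryakov 1972). As in (T1), tests can state that two roles are commuting total functions and that concept names assign matching tiles to elements.

A periodic tiling gives a finite passing structure. By Propositions 2 and 3 and Lemma 2, it gives a finite minimal canonical countermodel. Conversely, any f-minimal countermodel gives a passing structure, hence a tiling of the quadrant, and by compactness a tiling of the plane. This proves the first statement.

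Thomason (1975) reduces validity in monadic second-order logic with one binary relation to the question whether a modal formula $\beta$ is valid on all frames that validate a modal formula $\alpha$. Use the tests $(\emptyset,\{\neg\alpha\})$, with the variables of $\alpha$ as letters, and $(\{\top\sqsubseteq\beta\},\emptyset)$, with those of $\beta$ as concept names. Some structure passes both iff the consequence fails. Now apply Propositions 2 and 3. ∎

## Appendix C Proofs for Section 5

For $r:\mathcal C_K\to\{0,\dots,n,\infty\}$ we define a KB $K_r$ without $\mathbf T$. It uses new concept names $L_0,\dots,L_n$, read as "rank at most $i$", with axioms $L_i\sqsubseteq L_{i+1}$ and $\top\sqsubseteq L_n$. For each $B\in\mathcal C_K$ we modify $K$ as follows.

- If $r(B)=\infty$, replace $\mathbf T(B)$ by $\bot$ and add $B\sqsubseteq\bot$.
- Otherwise, replace $\mathbf T(B)$ by $B\sqcap L_{r(B)}$ and assert this concept of a new individual $c_B$. If $r(B)>0$, also add $B\sqcap L_{r(B)-1}\sqsubseteq\bot$.

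The models of $K_r$ describe exactly the models of $K$ with ranks at most $n$ and concept ranks $r$.

That an individual $d$ has type $\tau$ is expressed by $C(d)$ for $C\in\tau$ and $\{d\}\sqcap C\sqsubseteq\bot$ for $C\in\mathcal S\setminus\tau$. By Lemma 1 and polynomial consistency checking, the set $\Theta$ of consistent types is therefore computable in exponential time. Using one new individual for each $\tau\in\Theta$, we can also decide in exponential time whether there is a canonical model with prescribed types for the individuals of $K$ and $Q$.

### C.1 Proof of Theorem 2

**Upper bound.** Go through all prescriptions of types for the individuals that admit a canonical model. Fix one of them.

For $\lambda:\Theta\to\{0,\dots,n\}$, put $\lambda(B)=\min\{\lambda(\tau):B\in\tau\}$. Say that $\tau$ satisfies $\mathbf T(B)$ if $B\in\tau$ and $\lambda(\tau)=\lambda(B)$. Call $\lambda$ *admissible* if, under this reading, all types in $\Theta$ satisfy the concept inclusions and the prescribed types satisfy the concept assertions.

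Since $K$ is flat, any canonical model with the prescribed types remains a model when its elements are ranked by an admissible $\lambda$. Since $Q$ is flat, its truth then depends only on $\lambda$ and the prescription.

Conversely, in a canonical model with ranks at most $n$, give each element the least rank occurring in its type. Concept ranks do not change, and typical elements stay typical. Every resulting pair of a type and a rank occurred before. So we obtain an admissible function lying below the original ranks. As $\prec$ preserves types, the minimal canonical models are exactly those ranked by a pointwise minimal admissible $\lambda$.

Such a $\lambda$ is determined by its concept ranks $r$ on $\mathcal C_K$. Indeed, consider the least $i\ge\max\{r(B):B\in\tau\cap\mathcal C_K\}$, with $\max\emptyset=0$, for which $\tau$ satisfies the inclusions when $\mathbf T(B)$ is read as "$B\in\tau$ and $i=r(B)$". Lowering $\lambda(\tau)$ to $i$ preserves admissibility, so $\lambda(\tau)=i$.

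There are thus exponentially many candidates. We keep the admissible ones, select the minimal ones among them, and evaluate $Q$.

**Lower bound.** Acceptance by alternating Turing machines in polynomial space $p$ is ExpTime-hard (Chandra et al. 1981). We may assume that the head moves at every step, that each nonfinal state has two transitions for each symbol, and that the initial state is not final. A configuration is a word of length $p$, with the state recorded in the scanned cell.

A relation $t$ on configurations is *cellwise* if it has the form $\{(\gamma,\gamma'):(\gamma_i,\gamma_i')\in t_i\text{ for all }i\}$. A *move* fixes a transition, the head position and the old content of the cell entered. There are polynomially many moves. Each is a cellwise partial injection with a cellwise inverse. The identity on the initial configuration, called $\mathit{init}$, is cellwise. So is the identity on the accepting final configurations with a given head position.

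Take concept names $A_{i,\alpha}$, meaning that cell $i$ contains $\alpha$, pairwise disjoint for each $i$. For each of the cellwise relations $t$ above, add
$$A_{i,\alpha}\times A_{i,\alpha'}\sqsubseteq R_{t,i}\ \text{ for }(\alpha,\alpha')\in t_i,\qquad R_{t,1}\sqcap\dots\sqcap R_{t,p}\sqsubseteq R_t.$$
Add also:

- $R_t\sqsubseteq\mathit{Acc}$ for the identities $t$ on accepting final configurations;
- $R_t\circ\mathit{Acc}\circ R_{t^{-1}}\sqsubseteq\mathit{Acc}$ for moves $t$ from existential states;
- $R_t\circ\mathit{Acc}\circ R_{t^{-1}}\circ R_u\circ\mathit{Acc}\circ R_{u^{-1}}\sqsubseteq\mathit{Acc}$ for moves $t,u$ at the same position that use the two transitions of a universal state and symbol;
- $R_{\mathit{init}}\circ\mathit{Acc}\sqsubseteq\mathit{Bad}$ and $\exists\mathit{Bad}.\top\sqsubseteq\bot$.

To reach normal form, split long chains and conjunctions with new roles, and introduce names equivalent to $\top$ and $\bot$. No role in a conjunction subsumes a chain. The query is $Z(a)$, with $Z$ new.

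Consider any set of elements labelled by partial configurations and values of $Z$, with the least roles that satisfy the role axioms. By induction and injectivity of moves, $\mathit{Acc}$ relates only elements that describe the same accepted configuration. If all configurations are present, $\mathit{Acc}$ relates every element describing an accepted configuration to itself.

On a single element no move applies, so $\mathit{Bad}$ is empty. Hence the consistent types correspond exactly to the labels.

If the machine accepts, $\mathit{Bad}$ is nonempty whenever all configurations are present. Then there is no canonical model, and $Z(a)$ is entailed. If it rejects, take all labels, the least roles and rank $0$ everywhere, and interpret $a$ outside $Z$. This is a minimal canonical countermodel. ∎

### C.2 Proof of Theorem 3

(i) Let $\mathcal M$ be a minimal canonical countermodel. Identify elements that have the same rank and agree on all extended subconcepts of $K$ and $Q$, and on $\{a\}$ for each individual $a$ occurring in them. Let $h$ map $\mathcal M$ onto the quotient $\mathcal N$, whose edges are the images of edges. By the usual filtration induction, $C^{\mathcal M}=h^{-1}(C^{\mathcal N})$ for all these concepts. So $\mathcal N$ is a canonical countermodel of exponential size.

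Suppose a smaller rank function $k'$ made $\mathcal N$ a model. Rank $\mathcal M$ by $k'\circ h$. The extensions of flat subconcepts are still preimages under $h$. Also, $h$ maps the extension of every subconcept into its extension in $\mathcal N$, because $h$ preserves edges. As right-hand sides are flat, we get a model below $\mathcal M$, a contradiction. Hence $\mathcal N$ is f-minimal.

By Lemma 2, it now suffices to guess a canonical countermodel of exponential size, with ranks at most $n$, and verify its f-minimality. Go through all $r$, all interpretations of the individuals $c_B$, and all elements $y$ with $k(y)>0$. There are exponentially many choices.

For each choice, ask whether the $L_i$ can be interpreted so that $K_r$ holds, every $x$ lies in $L_{k(x)}$, and $y$ lies in $L_{k(y)-1}$. Since right-hand sides are flat, these are Horn conditions on the atoms $L_i(x)$. A least fixed point computation decides them in time polynomial in the sizes of the model and of $K_r$. The model is f-minimal iff every answer is negative.

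(ii) We use the μ-calculus with nominals and the universal modality, whose satisfiability problem is in ExpTime (Sattler and Vardi 2001). Represent the ranks $0,\dots,n$ by concept names. Since $\Theta$ is computable, being a canonical countermodel is expressible by a formula of exponential size. It remains to express f-minimality.

Fix $r$ with $r(B)=\infty$ exactly when $B$ is empty, which is an expressible condition. Let $\ell(x)$ be the largest $r(B)$ with $x\in B\in\mathcal C_K$, or $0$ if there is none.

Any rank function $k'$ with concept ranks $r$ satisfies $k'\ge\ell$. Put $P=\{x:k'(x)=\ell(x)\}$. Then
$$\mathbf T(B)=\{x\in B\cap P:\ell(x)=r(B)\}.\tag{$*$}$$
Lowering $k'$ to $\ell+1$ outside $P$ changes no $\mathbf T(B)$. Hence $k$ can be lowered to a model with concept ranks $r$ iff $\ell\le k$ and some set $P$ satisfies the following:

- $K$ holds under the reading $(*)$;
- the set in $(*)$ is nonempty for every nonempty $B\in\mathcal C_K$;
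- $P$ contains every $x$ with $k(x)=\ell(x)$;
- some $x$ has $\ell(x)+1<k(x)$, or has $x\in P$ and $\ell(x)<k(x)$.

Left-hand sides are flat. So an inclusion with $\mathbf T$ on the left takes the form $P\sqcap C\sqsubseteq D$, where $C$ does not mention $P$ and $D$ is positive in $P$. Together these inclusions say $P\subseteq\Phi(P)$, for a formula $\Phi$ positive in $P$. All the other conditions are preserved when $P$ grows.

A suitable $P$ therefore exists iff the greatest fixed point $\nu P.\Phi(P)$ is suitable. Negating this statement and taking the conjunction over all $r$ expresses f-minimality in exponential size.

A minimal canonical countermodel satisfies the resulting formula. Conversely, a satisfiable sentence of least fixed point logic has a countable model (see Grädel 2002). Such a model is thin, so Lemma 2 turns it into a minimal canonical countermodel. This gives the 2ExpTime bound. ∎
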